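# Stochastic Programming with Wasserstein Robust Constraints: A Short Proof of Asymptotic Convergence Under a Robust Slater-type Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Mei, Chen, Ji, Xu and Liu stated that the optimal value and solution set of a Wasserstein distributionally robust program with infinitely many constraints converge almost surely to those of the true program. We give a short proof whose only probabilistic ingredient is the strong law of large numbers. It assumes a compact decision set, integrands that are continuous in the decision and Lipschitz-type in the random parameter, a finite $p$-th moment, and vanishing radii. It also assumes that some optimal solution is a limit of points that remain feasible under small Wasserstein perturbations. This condition follows from their Slater-type assumption when the Lipschitz-type constants of the constraints are bounded. We show by counterexample that their theorem is false as printed if these constants are allowed to be unbounded. For radii calibrated as in their paper, our condition is also necessary, so the proof covers every case in which their conclusion is true.

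**Keywords** Distributionally robust optimization · Wasserstein distance · Semi-infinite constraints · Asymptotic analysis · Slater condition

**Mathematics Subject Classification** 90C15 · 90C34

## 1 Introduction

Stochastic programs with infinitely many expectation constraints arise, for instance, from stochastic dominance requirements [2]. When the distribution is known only through samples, each expectation can be replaced by its worst case over a Wasserstein ball around the empirical distribution. The main theorem of Mei et al. [1, Theorem 6] asserts that this approximation is consistent. Its proof rests on five preceding theorems. It uses transport duality, a concentration inequality, the Borel–Cantelli lemma, the Arzelà–Ascoli theorem and an intermediate optimization problem.

Several related results are known. [3] proved consistency for robust objectives from the concentration inequality of [4], and concentration-free arguments for robust objectives are surveyed in [6, Section 10.2.1]. The closest works on robust constraints are [5] and [7]. Cherukuri and Hota [5] treated a risk constraint and a chance constraint with $p=1$. Estimate (4) below is essentially their Lemma 3.6, and they remarked that vanishing radii suffice for it to give convergence. The preprint [7], which we compare with on the basis of its abstract, separates convergence of the center from shrinkage of the ball, as we do. Both works establish uniform convergence of the robust constraints and then convergence of the feasible sets.

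Our treatment differs in three respects.

First, the proof is shorter. It consists of two elementary lemmas, both proved here, and one cluster-point argument of the classical kind in [8, Theorem 5.5]. It needs none of the tools of [1] listed above. It also skips uniform convergence of the constraints and convergence of the feasible sets, which can both fail under our assumptions.

Second, it does not use the exponential moment, the Lipschitz continuity in the decision, the formula for the radius, or the countability and compactness of the index set assumed in [1].

Third, it corrects the statement. In [1], each constraint has its own constant $\mathcal L(\eta)$, and no bound on these constants is stated. Read literally, the theorem is false (Section 4). It is true if $\mathcal L$ is bounded (Corollary 1). It is also true if the worst-case constraints are continuous in $\eta$, which the proof in [1] takes for granted (Theorem 2(ii)). Both cases follow from Theorem 1, whose Slater-type condition is necessary and sufficient for the radii used in [1].

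Our notation follows [1]. The distribution $P$ has support $\Xi\subset\mathbb R^m$, and $\mathcal P_p(\Xi)$ is the set of distributions on $\Xi$ with finite $p$-th moment, where $p\ge1$. The samples $\tilde\xi_1,\tilde\xi_2,\dots$ are i.i.d. with law $P$, and "almost surely" refers to $P^\infty$. We write $D(A,B)=\sup_{x\in A}\operatorname{dist}(x,B)$. An infeasible problem has value $+\infty$.

## 2 Data-driven Distributionally Robust Model

Let $Z_0\subset\mathbb R^n$ be compact and let $\Gamma$ be any nonempty set. Let $f(z,\xi)$ and $h(\eta,z,\xi)$ be real-valued and continuous in $z\in Z_0$. The true problem is

$$
\text{(SP)}\qquad \min_{z\in Z_0}\ f(z):=\mathrm E_P[f(z,\xi)]\quad\text{s.t.}\quad \vartheta(\eta,z):=\mathrm E_P[h(\eta,z,\xi)]\le0,\ \ \forall\eta\in\Gamma .
$$

Its optimal value is $J^*$ and its solution set is $S^*$.

**Definition 1** For $Q,Q'\in\mathcal P_p(\mathbb R^m)$, the *Wasserstein distance* is

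$$
W_p(Q,Q')=\inf_\Pi\Big(\int\|\xi-\xi'\|^p\,\Pi(d\xi,d\xi')\Big)^{1/p},\tag{1}
$$

where $\Pi$ ranges over the couplings of $Q$ and $Q'$.

The only property of $W_p$ that we take from the literature is that it is a metric [10, Chapter 6]. The inequality in the next lemma is well known; see [11].

**Lemma 1** *Let $g:Z_0\times\Xi\to\mathbb R$ be continuous in $z$, with $|g(z,\xi)-g(z,\xi')|\le C\|\xi-\xi'\|^p$ for all $z,\xi,\xi'$. For $Q,Q'\in\mathcal P_p(\Xi)$, the function $z\mapsto\mathrm E_Q[g(z,\xi)]$ is finite and continuous, and*

$$
|\mathrm E_Q[g(z,\xi)]-\mathrm E_{Q'}[g(z,\xi)]|\le C\,W_p^p(Q,Q').
$$

*Proof* Fix $\xi_0\in\Xi$. Since $|g(z,\xi)|\le\max_{Z_0}|g(\cdot,\xi_0)|+C\|\xi-\xi_0\|^p$, dominated convergence gives the first claim. For the second, integrate the hypothesis against a coupling and take the infimum. ∎

Given radii $\epsilon_N\ge0$, put

$$
\tilde P_N=\frac1N\sum_{i=1}^N\delta_{\tilde\xi_i},\qquad \tilde{\mathcal Q}_N=\{Q\in\mathcal P_p(\Xi):W_p(Q,\tilde P_N)\le\epsilon_N\}.\tag{2}
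$$

The robust problem is

$$
\begin{aligned}
\text{(RP)}\qquad \min_{z\in Z_0}\ \ &\tilde f_N(z):=\sup_{Q\in\tilde{\mathcal Q}_N}\mathrm E_Q[f(z,\xi)]\\
\text{s.t.}\ \ &\tilde\vartheta_N(\eta,z):=\sup_{Q\in\tilde{\mathcal Q}_N}\mathrm E_Q[h(\eta,z,\xi)]\le0,\quad\forall\eta\in\Gamma .
\end{aligned}
$$

Its optimal value is $\tilde J_N^*$ and its solution set is $\tilde S_N^*$.

## 3 Asymptotic Convergence

We first show that the ambiguity sets shrink to $P$.

**Assumption 1** $P\in\mathcal P_p(\Xi)$ and $\epsilon_N\to0$.

By the triangle inequality, every $Q\in\tilde{\mathcal Q}_N$ satisfies

$$
W_p(Q,P)\le r_N:=\epsilon_N+W_p(\tilde P_N,P).\tag{3}
$$

The following fact is classical (see [12] and [10, Theorem 6.9]), as is the idea of approximating by finitely supported measures (see, e.g., [13]). We include a full proof.

**Lemma 2** (*Shrinkage*) *Under Assumption 1, $r_N\to0$ almost surely.*

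*Proof* Fix $t>0$. Simple functions are dense in $L^p(P)$, so some Borel map $T:\Xi\to\mathbb R^m$ with finite range $X$ satisfies $\mathrm E_P\|\xi-T(\xi)\|^p\le t^p$. Write $TQ$ for the law of $T(\xi)$ under $Q$. Coupling $\xi$ with $T(\xi)$ gives

$$
W_p(\tilde P_N,P)\le\big(\mathrm E_{\tilde P_N}\|\xi-T(\xi)\|^p\big)^{1/p}+W_p(T\tilde P_N,TP)+t .
$$

A coupling that leaves the common mass in place gives

$$
W_p^p(T\tilde P_N,TP)\le(\operatorname{diam}X)^p\sum_{x\in X}\big|\tilde P_N\{T=x\}-P\{T=x\}\big| .
$$

By the strong law of large numbers, this finite sum tends to $0$ and $\mathrm E_{\tilde P_N}\|\xi-T(\xi)\|^p$ has a limit at most $t^p$, almost surely. Hence $\limsup_N r_N\le2t$ almost surely. Take $t=1,\frac12,\frac13,\dots$. ∎

The next assumption combines Assumptions 2 and 5 of [1]. It does not require $\mathcal L$ to be bounded.

**Assumption 2** There are finite constants $L\ge0$ and $\mathcal L(\eta)\ge0$ such that, for all $\eta,z,\xi,\xi'$,

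$$
|f(z,\xi)-f(z,\xi')|\le L\|\xi-\xi'\|^p,\qquad |h(\eta,z,\xi)-h(\eta,z,\xi')|\le\mathcal L(\eta)\|\xi-\xi'\|^p .
$$

Lemma 1 and (3) then give, for all $z\in Z_0$ and $\eta\in\Gamma$,

$$
|\tilde f_N(z)-f(z)|\le Lr_N^p,\qquad |\tilde\vartheta_N(\eta,z)-\vartheta(\eta,z)|\le\mathcal L(\eta)r_N^p .\tag{4}
$$

Call $z\in Z_0$ *safe* if there is an $r>0$ such that $\mathrm E_Q[h(\eta,z,\xi)]\le0$ for all $\eta\in\Gamma$ and all $Q\in\mathcal P_p(\Xi)$ with $W_p(Q,P)\le r$.

**Assumption 3** Some $\bar z\in S^*$ is a limit of safe points.

**Theorem 1** (*Asymptotic convergence*) *Under Assumptions 1–3, almost surely $\tilde S_N^*\neq\emptyset$ for all large $N$, $\tilde J_N^*\to J^*$, and $D(\tilde S_N^*,S^*)\to0$.*

*Proof* Fix a sample path with $r_N\to0$. By (3), each safe point is feasible for (RP) once $N$ is large. The functions $\tilde f_N$ and $\tilde\vartheta_N(\eta,\cdot)$ are suprema of continuous functions, hence lower semicontinuous. So $\tilde S_N^*$ is nonempty and compact for large $N$. Choose $z_N\in\tilde S_N^*$ farthest from $S^*$, and let $z^*$ be any cluster point of $(z_N)$.

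For each fixed $\eta$, (4) gives $\vartheta(\eta,z_N)\le\mathcal L(\eta)r_N^p\to0$. Thus $z^*$ is feasible for (SP). For each safe $z$ and all large $N$, (4) gives

$$
f(z_N)\le\tilde f_N(z_N)+Lr_N^p\le\tilde f_N(z)+Lr_N^p\le f(z)+2Lr_N^p .
$$

Thus $f(z^*)\le f(z)$. Letting $z\to\bar z$ yields $f(z^*)\le J^*$, so $z^*\in S^*$.

Since $Z_0$ is compact and every cluster point lies in $S^*$, we have $D(\tilde S_N^*,S^*)=\operatorname{dist}(z_N,S^*)\to0$ and $f(z_N)\to J^*$. Finally, $|\tilde J_N^*-f(z_N)|\le Lr_N^p\to0$. ∎

We now relate this to [1, Theorem 6]. That theorem asserts the same two limits when $h$ is continuous in $\eta$ and the following hold, numbered as in [1].

- **(H1)** $\mathrm E_P\exp(\gamma\|\xi\|^\alpha)<\infty$ for some $\alpha>p$ and $\gamma>0$.
- **(H2), (H5)** The two inequalities of Assumption 2 hold. (The second presupposes that $h$ is finite.)
- **(H3)** $\beta_N\in(0,1)$, $\sum_N\beta_N<\infty$ and $(\log\beta_N)/N\to0$.
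- **(H4)** $f(\cdot,\xi)$ is $\kappa(\xi)$-Lipschitz, with $\sup_{Q\in\mathcal P_p(\Xi)}\mathrm E_Q[\kappa(\xi)]<\infty$.
- **(H6)** $\Gamma$ is countable and compact.
- **(H7)** Some $\bar z\in S^*$ is a limit of points $z\in Z_0$ with $v(z):=\sup_{\eta\in\Gamma}\vartheta(\eta,z)<0$. (This type of condition appears earlier in [9].)

For all large $N$, the radii in [1] are

$$
\epsilon_N=\Big(\frac{\log(c_1/\beta_N)}{c_2N}\Big)^{1/\max\{m,2p\}},\tag{5}
$$

with constants $c_1,c_2>0$. They are eventually positive and tend to $0$ by (H3). So (H1), (H2), (H3) and (H5) imply Assumptions 1 and 2.

**Corollary 1** *Under Assumptions 1 and 2, (H7) and $\Lambda:=\sup_\eta\mathcal L(\eta)<\infty$, the conclusions of Theorem 1 hold. In particular, [1, Theorem 6] holds when $\mathcal L$ is bounded.*

*Proof* Let $v(z)<0$. If $W_p(Q,P)\le r$, Lemma 1 gives $\mathrm E_Q[h(\eta,z,\xi)]\le v(z)+\Lambda r^p$ for every $\eta$. The right side is negative for small $r$, so $z$ is safe. Hence (H7) implies Assumption 3. ∎

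This completes the convergence proof. The rest of the paper settles what happens when $\mathcal L$ is unbounded. We use the property for which the radii (5) were designed:

$$
\sum_N P^N\{W_p(\tilde P_N,P)\ge\epsilon_N\}<\infty .\tag{6}
$$

Indeed, under (H1) and for $m\ne2p$ (the case written out in [1]), [4, Theorem 2] provides $c_1,c_2>0$ such that

$$
P^N\{W_p(\tilde P_N,P)\ge\epsilon\}\le c_1\exp\big(-c_2N\epsilon^{\max\{m,2p\}}\big),\qquad 0<\epsilon\le1 .
$$

These are the constants in (5), so the $N$-th term of (6) is eventually at most $\beta_N$.

**Theorem 2** (*Sharpness*) *Suppose that Assumptions 1 and 2 and (6) hold, and that (SP) is feasible.*

*(i) If Assumption 3 fails, then $\liminf_N\tilde J_N^*>J^*$ almost surely.*

*(ii) Assumption 3 holds if (H7) holds, $\Gamma$ is compact, and almost surely $\tilde\vartheta_N(\cdot,z)$ is upper semicontinuous for every $z$ and all large $N$.*

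*Proof* By (6) and the Borel–Cantelli lemma, almost surely $\rho_N:=\epsilon_N-W_p(\tilde P_N,P)>0$ for all large $N$. For such $N$,

$$
\{Q\in\mathcal P_p(\Xi):W_p(Q,P)\le\rho_N\}\subset\tilde{\mathcal Q}_N .\tag{7}
$$

(i) By (7), every feasible point of (RP) is safe, and $\tilde f_N\ge f$. Hence $\tilde J_N^*\ge\inf\{f(z):z\text{ safe}\}$ for all large $N$. The closure of the set of safe points is a compact subset of the feasible set of (SP). If it misses $S^*$, this infimum exceeds $J^*$.

(ii) We argue as in Dini's theorem. Let $v(z)<0$. Fix a sample path with $r_N\to0$ and an $N_0$ beyond which $\rho_N>0$ and $\tilde\vartheta_N(\cdot,z)$ is upper semicontinuous. By (4), the open sets $\{\eta:\tilde\vartheta_N(\eta,z)<0\}$, $N\ge N_0$, cover $\Gamma$. Choose a finite subcover, and let $r$ be the least of the corresponding $\rho_N$. By (7), $z$ is safe with radius $r$. ∎

Consequently, under (H1)–(H7) and with radii satisfying (6), the conclusion of [1, Theorem 6] is true if and only if Assumption 3 holds. Theorem 1 therefore proves it in every such case in which it is true.

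## 4 Counterexamples

Both examples have $m=n=1$, $Z_0=[0,1]$, $f(z,\xi)=-z$ and $\Gamma=\{0\}\cup\{1/k:k\ge1\}$. Thus (H2), (H4) and (H6) hold. The radii may be any eventually positive sequence, in particular (5) with any $\beta_N$ satisfying (H3).

### 4.1 Compact Support and Bounded Constraints

Let $p\ge1$ be arbitrary. Take $\Xi=\Gamma$, $P\{0\}=1/2$, $P\{1/k\}=2^{-k-1}$, and

$$
h(\eta,z,\xi)=z\,\mathbf 1\{\xi=\eta\neq0\}-\tfrac13 .
$$

Each point $1/k$ is isolated, at distance $1/(k(k+1))$ from the rest of $\Xi$. So $h$ is continuous in $\eta$, and (H5) holds with $\mathcal L(0)=0$ and $\mathcal L(1/k)=(k(k+1))^p$. Compactness of $\Xi$ gives (H1). Since $v(z)=z/4-1/3<0$ on $Z_0$, (H7) holds, $J^*=-1$ and $S^*=\{1\}$.

Choose $k\ge1/\epsilon_N$ and move all the empirical mass at $0$ to $1/k$. The resulting distribution lies in $\tilde{\mathcal Q}_N$, so every feasible point of (RP) satisfies $z\,\tilde P_N\{0\}\le1/3$. The point $z=0$ is feasible, and $\tilde P_N\{0\}\to1/2$ almost surely. Therefore, almost surely,

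$$
\liminf_N\tilde J_N^*\ge-\tfrac23>J^*,\qquad \liminf_N D(\tilde S_N^*,S^*)\ge\tfrac13 .
$$

Both conclusions of [1, Theorem 6] fail. The gap is at equation (12) in the proof of [1, Theorem 4]. The maximizer $\eta^*$ used there need not exist, and it depends on $N$ when it does. So convergence for each fixed $\eta$ does not give convergence of the supremum.

If the objective is changed to $f(z,\xi)=z$, then the solution $0$ is safe and Theorem 1 applies. Yet $\sup_\eta\tilde\vartheta_N(\eta,1)$ does not converge to $v(1)$, and the feasible sets of (RP) do not converge to that of (SP).

### 4.2 Jointly Continuous Constraints

Joint continuity of $h$ does not repair the statement. Let $p=1$, let $P$ be standard normal on $\Xi=\mathbb R$, and put

$$
h(0,z,\xi)=-1,\qquad h(1/k,z,\xi)=zk(\xi-k)_+-1 .
$$

This function is jointly continuous. (H1) holds with $\alpha=2$ and $\gamma=1/4$, and (H5) holds with $\mathcal L(0)=0$ and $\mathcal L(1/k)=k$. Since $k(\xi-k)_+\le\xi^2/4$, we have $v\le-3/4$ on $Z_0$. So (H7) holds, $J^*=-1$ and $S^*=\{1\}$.

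For large $y$, moving mass $\epsilon_N/(y-\tilde\xi_1)$ from $\tilde\xi_1$ to $y$ gives a distribution in $\tilde{\mathcal Q}_N$. Letting $y\to\infty$ shows that $\tilde\vartheta_N(1/k,z)\ge zk\epsilon_N-1$ for every $k$. Hence, whenever $\epsilon_N>0$, only $z=0$ is feasible for (RP), and $\tilde J_N^*=0$.

## 5 Conclusion

Under Assumptions 1–3, consistency of the Wasserstein robust program follows from the strong law of large numbers, estimate (4) and one cluster-point argument. This proves the main theorem of [1] when the constraint constants are bounded, and also under the continuity in the index that its original proof takes for granted. The printed hypotheses alone are insufficient. For radii satisfying (6), Assumption 3 is exactly what must be added.
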